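# THE CHOICE OF CELLS FOR INCREMENTAL SEARCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that search effort comes in increments of size Δ, and that each increment must be spread uniformly over one cell of a fixed partition. We ask how the cells should be drawn, and how much longer the search must then take than Koopman's optimal search. The target is stationary, detection is exponential, and there are no false targets or travel times. The location density $f$ is bounded and has finite optimal mean time.

Put $I=1+\int f\log(f_{\max}/f)$. For every Δ we construct cells on which Stone's Δ plan exceeds the optimal mean time by at most $3I\Delta/2$. If $f$ is locally Lipschitz on $\mathbb R^d$, the least excess over all partitions and all orders of search is asymptotic to $I\Delta/12$ as $\Delta\to0$. For a circular normal density in the plane this is $\Delta/6$. For the same density the least excess has exact order $\Delta^{4/5}$ if the cells must be convex, and $\Delta^{2/3}$ if they must be rectangles parallel to the axes.

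## 1. INTRODUCTION

We begin with the planning problem and then state the results.

Koopman's optimal plan [7] adds effort simultaneously throughout an expanding region. Stone [9] proposed a practical substitute, the Δ plan, which gives each successive increment Δ to the cell with the highest current rate of return. For $J$ cells and no false targets, he proved that the penalty in mean time is at most $(J+1)\Delta$. He also showed by example that it can grow like $J\Delta/2$.

In [9] the cells are given, and the target density is constant on each. Usually, however, a planner starts with a density and draws the cells. Large cells lose information about the target's location. Small cells are searched too heavily by a single increment. Indeed, the penalty in Stone's example arises entirely from cutting a uniform square into $J$ pieces. Thus, for a given Δ, the cells cannot simply be made as fine as possible. We study the penalty that remains when they are chosen as well as possible.

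The closest other work known to us is Washburn's [10], which optimizes searches of a planar region by a fixed number of uniformly searched ellipses or rectangles. Those regions may overlap, and their efforts are not tied to a fixed increment. The best order of looks in given cells is classical; see Black [2]. Our local estimates follow the pattern of high-resolution quantization theory [1, 6], where the factor 1/12 is familiar. The advantage of thin convex cells over squares is known for $L_p$ approximation by piecewise constants; see Davydov, Kozynenko and Skorokhodov [5] and their references. We borrow that idea in Section 4. Other connections between entropy and search are discussed by Pierce [8]. We know of no earlier determination of the least penalty over partitions.

The model is as follows. The target has density $f$ on $\mathbb R^d$, and $|E|$ denotes the measure of a set $E$. Effort is supplied at unit rate. If effort density $z$ has been applied at the target's position, the probability of detection is $1-e^{-z}$. There are no false targets or travel times. Let $\mu^*$ be the mean time to detection under Koopman's plan. Throughout we assume

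$$f_{\max}=\operatorname{ess\,sup}f<\infty,\qquad \mu^*<\infty. \tag{1.1}$$

A *partition* $\mathcal P$ is a finite or countable family of disjoint measurable cells $R_j$ such that

$$0<a_j=|R_j|<\infty,\qquad p_j=\int_{R_j}f>0,\qquad \sum p_j=1 .$$

A *schedule* is a sequence of cells. During the $n$th period of length Δ, effort is spread uniformly over the $n$th cell of the sequence. A *Δ plan* is a schedule that always selects a cell maximizing $(p_j/a_j)e^{-z_j/a_j}$, where $z_j$ is the effort already placed in $R_j$. Its mean time is denoted by $\mu_\Delta$.

Let $\mu(\mathcal P,\Delta)$ be the least mean time of any schedule on $\mathcal P$. Define

$$\Pi(\Delta)=\inf_{\mathcal P}\mu(\mathcal P,\Delta)-\mu^*,\qquad I=1+\int f\log\frac{f_{\max}}{f}.$$

Thus $I-1$ is the Shannon entropy of $f$ minus its min-entropy. It is unchanged by affine changes of coordinates.

In Section 2 we construct, for every $\Delta>0$, a partition for which

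$$\mu_\Delta\le\mu^*+\tfrac32 I\Delta. \tag{1.2}$$

The number of cells, which is usually infinite, does not appear. Section 3 contains the main result: if $f$ is locally Lipschitz, or more generally satisfies (3.5), then

$$\lim_{\Delta\to0}\frac{\Pi(\Delta)}{\Delta}=\frac I{12}. \tag{1.3}$$

Section 4 finds the order of the least penalty for convex and for rectangular cells when $f$ is circular normal. Section 5 treats rings of equal area for the same density. There Δ plans attain (1.3), but the penalty depends on whether a certain ratio is rational.

## 2. A BOUND FOR Δ PLANS

Multiplying volume, time and Δ by a common factor, we may assume $f_{\max}=1$. Write $f=e^{-u}$, where $0\le u\le\infty$. Null sets are ignored. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

Let $X$ be the target's position and let $Z$ be an independent exponential variable of mean 1. We regard the target as found when the effort density at $X$ passes $Z$. A plan then sweeps out $\mathbb R^d\times[0,\infty)$ at unit rate, looking for the point $(X,Z)$. This point has density $g(x,z)=e^{-u(x)-z}$. Call $u(x)+z$ the *level* of $(x,z)$, and define

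$$M(v)=|\{u<v\}|,\qquad A(v)=\int_0^vM=\int(v-u(x))_+\,dx .$$

Then $A(v)$ is the measure of the set of points of level less than $v$. The target's level $V=u(X)+Z$ has density and tail

$$\rho(v)=M(v)e^{-v},\qquad G(v)=\Pr\{V>v\}=\int\min(f,e^{-v})\,dx .$$

These formulas give, for $v,t\ge0$,

$$\rho(v+t)\ge e^{-t}\rho(v),\qquad e^{-t}G(v)\le G(v+t)\le G(v),\qquad G(v)\ge e^{-v}. \tag{2.1}$$

Koopman's plan sweeps points in increasing order of level. Hence

$$\mu^*=E\,A(V)=\tfrac12\int_0^\infty A(v)^2e^{-v}dv=\tfrac12\iint\min(g(\xi),g(\xi'))\,d\xi\,d\xi' . \tag{2.2}$$

Also $I=EV=\int_0^\infty G$. This is finite because $A(v)\ge M(1)(v-1)$ and $M(1)>0$.

Consider a plan that eventually sweeps every point with $g>0$, and write $\xi'\prec\xi$ if it sweeps $\xi'$ before $\xi$. Its mean time is $\iint_{\xi'\prec\xi}g(\xi)$. By (2.2) this equals

$$\mu^*+\iint_{\xi'\prec\xi}(g(\xi)-g(\xi'))_+\,d\xi\,d\xi' . \tag{2.3}$$

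Given a partition, put

$$v_j=-\log(p_j/a_j),\qquad \eta_j=\Delta/a_j,\qquad \beta(\eta)=(1-e^{-\eta})/\eta .$$

Successive increments in $R_j$ sweep the *blocks* $R_j\times[k\eta_j,(k+1)\eta_j)$, $k\ge0$, each of measure Δ. A Δ plan takes the blocks in increasing order of $v_j+k\eta_j$. Let $\tilde f$ be the density equal to $e^{-v_j}$ on $R_j$. Let $\tilde g,\tilde G,\tilde\mu$ be the analogues of $g,G,\mu^*$ for $\tilde f$.

**LEMMA 2.1:** Suppose that $0\le\alpha_j\le u\le\alpha_j+w_j$ on $R_j$, and that only finitely many $\alpha_j$ lie below any given bound. Then any Δ plan satisfies

$$\mu_\Delta\le\mu^*+\sum_j\left[a_j(1-e^{-w_j})\int_{\alpha_j}^{\alpha_j+w_j}G\;+\;\Delta\,(1-\beta(\eta_j))\,\tilde G(\alpha_j)\right]. \tag{2.4}$$

**PROOF:** A plan that is uniform on each cell has the same mean time under $f$ as under $\tilde f$. In particular, the plan that sweeps points in increasing order of $\alpha_j+z$ has mean time at least $\tilde\mu$.

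Apply (2.3) to this plan and to $f$. Let $\xi'=(x',z')$ with $x'\in R_j$. If $\xi'\prec\xi$ and $g(\xi)>g(\xi')$, both levels lie in $[\alpha_j+z',\alpha_j+w_j+z']$. The integral over $\xi$ is therefore at most

$$(1-e^{-w_j})\,[G(\alpha_j+z')-G(\alpha_j+w_j+z')].$$

Integration over $\xi'$ bounds $\tilde\mu-\mu^*$ by the sum of the first terms in (2.4).

Next apply (2.3) to the Δ plan and to $\tilde f$. Let $\xi'=(x',k\eta_j+s)$ with $x'\in R_j$ and $0\le s<\eta_j$. Every later point has level at least $v_j+k\eta_j$ with respect to $\tilde f$. The integral over $\xi$ is thus at most

$$(1-e^{-s})\,[\tilde G(v_j+k\eta_j)-\tilde G(v_j+(k+1)\eta_j)].$$

Integrating over the block and summing over $k$ gives $\Delta(1-\beta(\eta_j))\tilde G(v_j)$. Since $v_j\ge\alpha_j$, the second terms in (2.4) bound $\mu_\Delta-\tilde\mu$. ∎

Our cells will be bands between contours of $f$. Let $t_\infty=|\{f>0\}|$, and let $U(t)=\inf\{v:M(v)>t\}$, $0\le t<t_\infty$, be the increasing rearrangement of $u$. Splitting level sets where necessary, choose nested sets $E_t$ with

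$$|E_t|=t,\qquad \{u<U(t)\}\subset E_t\subset\{u\le U(t)\},$$

and put $E_{t_\infty}=\{f>0\}$. On $E_{t'}\setminus E_t$, the function $u$ is distributed as $U$ is on $[t,t')$.

**THEOREM 2.2:** Assume (1.1). For every $\Delta>0$ there is a partition on which every Δ plan satisfies (1.2).

**PROOF:** Complete the graph of $U$ to a curve by filling in its jumps. If the graph is bounded, add an upward vertical ray at its end. The curve starts at $(t_0,\alpha_0)=(0,0)$, and its height tends to infinity.

Given $(t_j,\alpha_j)$ with $t_j<t_\infty$, continuity provides a later point of the curve such that

$$(t_{j+1}-t_j)(\alpha_{j+1}-\alpha_j)=\Delta .$$

Put $R_j=E_{t_{j+1}}\setminus E_{t_j}$, and stop if $t_{j+1}=t_\infty$. Each step increases $t_j+\alpha_j$ by at least $2\sqrt\Delta$. So if the construction does not stop, then $t_j\to t_\infty$ and $\alpha_j\to\infty$. Lemma 2.1 now applies with $w_j=\eta_j=\alpha_{j+1}-\alpha_j$.

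On no cell does $f$ take values both above and below $e^{-\alpha_j}$. Hence, using (2.1),

$$\tilde G(\alpha_j)=G(\alpha_j)\le(1-e^{-\eta_j})^{-1}\int_{\alpha_j}^{\alpha_{j+1}}G .$$

The $j$th term of (2.4) is therefore at most

$$\Delta\left[\beta(\eta_j)+\frac{1-\beta(\eta_j)}{1-e^{-\eta_j}}\right]\int_{\alpha_j}^{\alpha_{j+1}}G .$$

With $y=e^{-\eta_j/2}$, convexity of the exponential gives $y\le\beta(\eta_j)\le(1+y^2)/2$. So the bracket is at most $(1+y^2)/2+1/(1+y)$. This function is convex on $[0,1]$ and equals $3/2$ at both ends. Summing over $j$ gives (1.2). ∎

For a log-concave density on $\mathbb R^d$ one has $\int f\log(f_{\max}/f)\le d$; see [3]. The penalty in Theorem 2.2 is then at most $\frac32(d+1)\Delta$, however widely the density is spread.

## 3. THE LEAST PENALTY

We first obtain an exact expression for the penalty of an arbitrary partition. Let $\kappa_\eta$ be the function of period $\eta$ given on $[0,\eta]$ by

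$$\kappa_\eta(s)=\min\{e^s-1-s,\;e^{s-\eta}-1+\eta-s\}.$$

Define

$$\chi(u,v)=\left|\int_u^v|e^{y-u}-1|\,G(y)\,dy\right|,\qquad \tau(v,\eta)=\int_v^\infty\kappa_\eta(y-v)\rho(y)\,dy,$$

$$S_j=\int_{R_j}\chi(u(x),v_j)\,dx,\qquad T_j=a_j\tau(v_j,\eta_j),\qquad D=\sum(S_j+T_j).$$

Here $S_j$ measures the loss from treating $R_j$ as uniform, and $T_j$ the loss from searching it in whole increments.

Let $\bar g$ be obtained by averaging $g$ over each block. On the $k$th block of $R_j$ it equals $e^{-\lambda_j-k\eta_j}$, where $\lambda_j=v_j-\log\beta(\eta_j)$. Put

$$\bar A(v)=|\{\bar g>e^{-v}\}|=\Delta\sum_j\left\lceil\frac{v-\lambda_j}{\eta_j}\right\rceil_+,\qquad Q=\tfrac12\int_0^\infty(\bar A-A)^2e^{-v}dv,$$

$$W=\sum p_j\left(\frac12-\frac1{\eta_j}+\frac1{e^{\eta_j}-1}\right).$$

The last expression in parentheses lies between $0$ and $\min(1/2,\eta_j/12)$.

**LEMMA 3.1:** For every partition,

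$$\mu(\mathcal P,\Delta)=\mu^*+D+Q-\Delta W. \tag{3.1}$$

Moreover,

$$S_j\le\int_{R_j}\chi(u(x),v)\,dx\qquad\text{for all }v\ge0. \tag{3.2}$$

**PROOF:** A schedule that omits a block has infinite mean time, so we consider schedules that take every block. Given that the target lies in a particular block of $R_j$, the mean time spent on that block is $\Delta[1/\eta_j-1/(e^{\eta_j}-1)]$. If the $n$th block taken has probability $\pi_n$, the mean time of the schedule is therefore

$$\Delta\sum_n(n-\tfrac12)\pi_n-\Delta W.$$

This is least when the $\pi_n$ are in decreasing order. The first term then equals $\frac12\iint\min(\bar g(\xi),\bar g(\xi'))=\frac12\int\bar A^2e^{-v}dv$.

Since $\frac12\bar A^2+\frac12A^2=A\bar A+\frac12(\bar A-A)^2$, it suffices for (3.1) to prove

$$\int A\bar Ae^{-v}dv=2\mu^*+D .$$

For $0\le y\le1$ introduce the concave function

$$\Psi(y)=\int_{-\log y}^\infty A(v)e^{-v}dv=\int_0^\infty\min(y,e^{-v})M(v)\,dv .$$

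By Fubini's theorem, $\int\Psi(g)=2\mu^*$ and $\int\Psi(\bar g)=\int A\bar Ae^{-v}dv$. We pass from $g$ to $\tilde g$, and then from $\tilde g$ to $\bar g$.

Let $H(y)=\int_0^\infty\Psi(ye^{-z})\,dz$, which is finite because $\int H(f)=2\mu^*$. Then $H'(y)=\Psi(y)/y$ and $H''(y)=-G(-\log y)/y^2$. Taylor's formula gives

$$H(e^{-v})+H'(e^{-v})(e^{-u}-e^{-v})-H(e^{-u})=\chi(u,v).$$

Integrate this over $R_j$. For $v=v_j$ the linear term vanishes, and we get

$$S_j=a_jH(e^{-v_j})-\int_{R_j}H(f)=\int_{R_j\times[0,\infty)}[\Psi(\tilde g)-\Psi(g)].$$

For other $v$, concavity of $H$ gives (3.2).

Now fix $v$ and integrate $\min(\bar g,e^{-v})-\min(\tilde g,e^{-v})$ over the $k$th block of $R_j$. The result is zero unless $s=v-v_j-k\eta_j$ lies in $(0,\eta_j)$. In that case it is

$$a_je^{-v}\left[\min\Big(\int_0^{\eta_j}e^{s-z}dz,\;\eta_j\Big)-\int_0^{\eta_j}\min(e^{s-z},1)\,dz\right]=a_je^{-v}\kappa_{\eta_j}(s).$$

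Sum over $k$ and integrate against $M(v)\,dv$. This shows that $\Psi(\bar g)-\Psi(\tilde g)$ has integral $T_j$ over $R_j\times[0,\infty)$. Summing over $j$ completes the proof. ∎

**LEMMA 3.2:** For $v\ge0$ and $\eta>0$,

(a) $e^{-3\eta}\eta^2G(v)/24\le\tau(v,\eta)\le e^{3\eta}\eta^2G(v)/24$;

(b) $c\min(1,\eta^2)G(v)\le\tau(v,\eta)\le\eta G(v)$;

(c) $\chi(u,v)\ge\frac12e^{-2\delta}\delta^2G(v)$ if $0\le\delta\le|u-v|$, and $\chi(u,v)\le\frac12e^{2\delta}\delta^2G(v)$ if $\delta=|u-v|$.

**PROOF:** If $s$ is at distance $\delta$ from the nearest multiple of $\eta$, then

$$\tfrac12e^{-\delta}\delta^2\le\kappa_\eta(s)\le\tfrac12e^{\delta}\delta^2 .$$

So the integral of $\kappa_\eta$ over a period is within a factor $e^{\eta}$ of $\eta^3/24$. Let $P_k$ be the integral of $\rho$ over $[v+k\eta,v+(k+1)\eta)$. By (2.1), on this interval $\rho\le e^{2\eta}P_{k+1}/\eta$, and $\rho\ge e^{-2\eta}P_{k-1}/\eta$ if $k\ge1$. Since $\sum P_k=G(v)$, (a) follows.

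The upper bound in (b) holds because $\kappa_\eta\le\eta$. For $\eta\le1$ the lower bound follows from (a). For $\eta>1$, call $y\ge v$ good if $y-v$ is at least $1/4$ from every multiple of $\eta$. At good points $\kappa_\eta(y-v)\ge e^{-1/4}-3/4>0$. Translation by $1/2$ carries all other points to good ones. By (2.1), the good points therefore carry at least $G(v)/(1+e^{1/2})$ of the mass of $\rho$. This proves (b).

For the lower bound in (c), restrict the integral defining $\chi$ to $|y-v|\le\delta$. There $G(y)\ge e^{-\delta}G(v)$ and $|e^{y-u}-1|\ge e^{-\delta}(\delta-|y-v|)$. For the upper bound use $G(y)\le e^\delta G(v)$ and $|e^{y-u}-1|\le e^\delta|y-u|$. ∎

By (2.1), $p_j\le a_jG(v_j)$. The Cauchy–Schwarz inequality and (b) then give

$$W\le\tfrac12\Big(\sum p_j\min(1,\eta_j^2)\Big)^{1/2}\le C\sqrt D .$$

Consequently, for every partition and $0<\varepsilon<1$,

$$\mu(\mathcal P,\Delta)-\mu^*\ge(1-\varepsilon)D-C\Delta^2/\varepsilon, \tag{3.3}$$

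$$\mu(\mathcal P,\Delta)-\mu^*\le D+Q. \tag{3.4}$$

The regularity condition for the main theorem is

$$M'(v)>0\quad\text{for almost every }v>0. \tag{3.5}$$

Some such condition is needed, since a uniform density can be searched as one cell with no penalty.

Every bounded, locally Lipschitz density on $\mathbb R^d$ satisfies (3.5). To see this, it suffices to show that $|f^{-1}(B)|>0$ whenever $B\subset(0,1)$ is a Borel set of positive measure. Since $\inf f=0$ and $\sup f=1$, there are points $x_0,x_1$ and a number $\delta>0$ such that $B$ meets $(f(x_0)+\delta,f(x_1)-\delta)$ in positive measure. On each small translate of the segment $[x_0,x_1]$, the function $f$ is Lipschitz and takes every value in this interval. Each such translate therefore meets $f^{-1}(B)$ in positive length, and Fubini's theorem applies.

**THEOREM 3.3:** Assume (1.1) and (3.5). Then $\Pi(\Delta)/\Delta\to I/12$ as $\Delta\to0$.

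**PROOF:** *Lower bound.* Take any sequence of increments tending to zero, with a partition for each. By (3.3) it suffices to show that $\liminf D/\Delta\ge I/12$. For $x\in R_j$ put

$$L(x)=\frac{S_j+T_j}{\Delta a_j},\qquad L_0(x)=\frac{\chi(u(x),v_j)}{\Delta}.$$

Then $\int L=D/\Delta$ and $\int L_0\le D/\Delta$.

Fix $\varepsilon>0$. Fix also a point $x$ that lies in a cell of each partition and for which $v=u(x)$ satisfies $v>0$ and $0<m=M'(v)<\infty$. We claim that

$$\liminf\,(L(x)+\varepsilon L_0(x))\ge\frac{G(v)}{12m}. \tag{3.6}$$

We may pass to a subsequence along which the expression converges to its lower limit, and assume that limit finite. Let $R_j$ denote the cell containing $x$. Then $\chi(v,v_j)=O(\Delta)$. Since $\chi(v,\cdot)$ increases strictly as its argument moves away from $v$, we have $v_j\to v$. Lemma 3.2(b) and (c) now give

$$v_j-v=O(\sqrt\Delta),\qquad \eta_j=O(\sqrt\Delta).$$

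Pass to a further subsequence along which $\eta_j/\sqrt\Delta\to\gamma\in[0,\infty)$.

For fixed $r>0$, the fraction of $R_j$ on which $|u-v_j|\le r\sqrt\Delta$ is at most

$$\frac{\eta_j}{\Delta}\,\big|\{|u-v_j|\le r\sqrt\Delta\}\big| .$$

This tends to $2rm\gamma$, because $M$ is differentiable at $v$. Apply Lemma 3.2(c) on $R_j$ with $\delta=\min(|u-v_j|,r_0\sqrt\Delta)$, pass to the limit, and then let $r_0\to\infty$. The result is

$$\liminf\frac{S_j}{\Delta a_j}\ge G(v)\int_0^\infty r(1-2rm\gamma)_+\,dr=\frac{G(v)}{24m^2\gamma^2}.$$

In particular $\gamma>0$. By Lemma 3.2(a), $T_j/(\Delta a_j)\to G(v)\gamma^2/24$. Since $\gamma^2+(m\gamma)^{-2}\ge2/m$, (3.6) follows.

The image of Lebesgue measure under $u$ is $dM$, and $dM\ge M'(v)\,dv$. Fatou's lemma, (3.6) and (3.5) give

$$(1+\varepsilon)\liminf\frac D\Delta\ge\int_{\{0<M'<\infty\}}\frac{G}{12M'}\,dM\ge\frac1{12}\int_0^\infty G=\frac I{12}.$$

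Letting $\varepsilon\to0$ proves the lower bound.

*Construction.* The cells of Theorem 2.2 need not make $Q$ negligible, as Section 5 will show. We therefore perturb them. By (3.5), $M$ is strictly increasing, so $U$ is continuous and tends to infinity. For $\varepsilon>0$ the function

$$\varphi(t)=U(t)+\varepsilon(1-e^{-t})$$

is a homeomorphism of $[0,t_\infty)$ onto $[0,\infty)$. Put $\gamma(t)=\sqrt{\varphi'(t)}$, which is positive and finite almost everywhere.

Given a rational $r>0$ and points with $e^{-t}\ne r^2e^{-t'}$, at most one $\varepsilon$ satisfies $\gamma(t)=r\gamma(t')$. By Fubini's theorem, almost every $\varepsilon$ has the property that

$$\gamma(t)/\gamma(t')\text{ is irrational for almost every }(t,t'). \tag{3.7}$$

Fix such an $\varepsilon$. Define $t_0=0$ and

$$(t_{j+1}-t_j)(\varphi(t_{j+1})-\varphi(t_j))=\Delta,\qquad R_j=E_{t_{j+1}}\setminus E_{t_j}.$$

As before, $t_j\to t_\infty$. Put $\alpha_j=U(t_j)$ and $w_j=\alpha_{j+1}-\alpha_j$. Then

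$$w_j\le\eta_j=\varphi(t_{j+1})-\varphi(t_j).$$

Because $\varphi$ is a homeomorphism and $a_j\eta_j=\Delta$, both $a_j$ and $\eta_j$ tend to zero with Δ, uniformly for $t_j$ in a compact subset of $[0,t_\infty)$.

*Estimate of $D$.* We have $v_j\ge\alpha_j\ge\varphi(t_j)-\varepsilon$. Lemma 3.2 and (2.1) give

$$\frac{T_j}\Delta\le e^\varepsilon\,\frac{\min(e^{3\eta_j}\eta_j/24,\,1)}{1-e^{-\eta_j}}\int_{\varphi(t_j)}^{\varphi(t_{j+1})}G .$$

The fraction on the right is bounded and tends to $1/24$ as $\eta_j\to0$. By dominated convergence, $\limsup\sum T_j/\Delta\le e^\varepsilon I/24$.

On $R_j$ we have $\chi(u,\alpha_j)\le w_j\int_{\alpha_j}^{\alpha_{j+1}}G$. So (3.2) allows us to write

$$S_j=s_j\,\Delta\int_{\alpha_j}^{\alpha_{j+1}}G,\qquad 0\le s_j\le1 .$$

Fix $v>0$ with $0<M'(v)<\infty$, and let $j$ satisfy $\alpha_j\le v<\alpha_{j+1}$. The function $U$ has a positive finite derivative at $M(v)\in[t_j,t_{j+1})$. Hence, uniformly on this interval,

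$$U(t)=\alpha_j+w_j(t-t_j)/a_j+o(w_j).$$

Use (3.2) at the level $\alpha_j+w_j/2$, together with Lemma 3.2(c). This gives $S_j\le(1+o(1))G(v)a_jw_j^2/24$. Since $a_jw_j\le\Delta$, we obtain $\limsup s_j\le1/24$. This holds for almost every $v$, and $G$ is integrable, so $\limsup\sum S_j/\Delta\le I/24$. Thus

$$\limsup D/\Delta\le(1+e^\varepsilon)I/24. \tag{3.8}$$

*Estimate of $Q$.* Write $\bar A-A=\Delta\sum\sigma_j$, where

$$\sigma_j(v)=\left\lceil\frac{v-\lambda_j}{\eta_j}\right\rceil_+-\frac1\Delta\int_{R_j}(v-u)_+ .$$

We have $\alpha_j\le\lambda_j\le\alpha_j+3\eta_j/2$. It follows that $|\sigma_j|\le3$, and that $\sigma_j(v)=0$ for $v\le\alpha_j$.

For $\eta_j\le1$, Taylor expansion shows that $\lambda_j$ exceeds the average of $u$ on $R_j$ by $\eta_j/2+O(\eta_j^2)$. Let $\psi(y)=\lceil y\rceil-y-\frac12$, which has period 1 and mean zero. Then

$$\sigma_j(v)=\psi\!\left(\frac{v-\lambda_j}{\eta_j}\right)+O(\eta_j)\qquad\text{for }v\ge\alpha_j+2\eta_j. \tag{3.9}$$

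Let $n(v)$ be the number of cells with $\alpha_j<v$. Sum $\sqrt\Delta=\sqrt{a_j\eta_j}$ over all but the last of them. The Cauchy–Schwarz inequality gives $(n(v)-1)\sqrt\Delta\le\sqrt{M(v)(v+\varepsilon)}$. Therefore

$$\Delta\Big(\sum\sigma_j(v)\Big)^2\le18\,[\Delta+M(v)(v+\varepsilon)].$$

The right side is integrable against $e^{-v}dv$ because $I<\infty$. To prove $Q=o(\Delta)$, it thus suffices to show for each fixed $v^\circ$ that

$$\int_0^{v^\circ}\Delta\Big(\sum\sigma_j\Big)^2e^{-v}dv\to0. \tag{3.10}$$

Let $j(t)$ be the index with $t_j\le t<t_{j+1}$, and put $\gamma_\Delta(t)=\sqrt\Delta/a_{j(t)}$. Then $\gamma_\Delta(t)^2=\eta_{j(t)}/a_{j(t)}$ is a difference quotient of $\varphi$. Hence $\gamma_\Delta\to\gamma$ almost everywhere, and $\gamma_\Delta$ is bounded in $L^2[0,t^\circ]$, where $t^\circ=M(v^\circ+1)$.

For small Δ, every cell contributing to (3.10) has $t_{j+1}\le t^\circ$. The integral in (3.10) then equals

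$$\int_0^{t^\circ}\!\!\int_0^{t^\circ}\gamma_\Delta(t)\gamma_\Delta(t')K_\Delta(t,t')\,dt\,dt',\qquad K_\Delta(t,t')=\int_0^{v^\circ}\sigma_{j(t)}\sigma_{j(t')}e^{-v}dv .$$

Since $|K_\Delta|\le9$, the integrands are bounded in $L^2$ and hence uniformly integrable. It remains to show that $K_\Delta\to0$ almost everywhere.

Fix a pair $(t,t')$ for which $\gamma_\Delta$ converges at both points and $\gamma(t)/\gamma(t')$ is irrational. By (3.9) we may replace each $\sigma$ by the corresponding $\psi$, with error $o(1)$. Approximate $\psi$ in $L^2[0,1]$ by a trigonometric polynomial without constant term. The resulting error in $K_\Delta$ can be made arbitrarily small, uniformly for periods at most 1.

What remains is a finite sum of bounded multiples of $\int_0^{v^\circ}e^{2\pi i\omega v-v}dv$. The frequencies are

$$\omega=\frac k{\eta_{j(t)}}+\frac{k'}{\eta_{j(t')}}=\frac1{\sqrt\Delta}\left(\frac k{\gamma(t)}+\frac{k'}{\gamma(t')}+o(1)\right),$$

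with $k,k'$ nonzero integers. By irrationality $|\omega|\to\infty$, so each of these integrals tends to zero. In view of (3.7), this proves (3.10).

Now (3.4) and (3.8) give $\limsup\Pi(\Delta)/\Delta\le(1+e^\varepsilon)I/24$. Let $\varepsilon\to0$ through values satisfying (3.7). ∎

For a nondegenerate normal density on $\mathbb R^d$ we have $I=1+d/2$. Thus $\Pi(\Delta)\sim(d+2)\Delta/24$, whatever the covariance.

The upper bound in Theorem 3.3 uses the best schedule, which ranks increments by their detection probabilities. When all cells have the same volume, this is a Δ plan. We do not claim that Δ plans attain the constant $1/12$ for every density.

## 4. CELLS OF RESTRICTED SHAPE

Bands between contours may be inconvenient to search. We now find the cost of simpler cells for a circular normal density in the plane. In our normalization,

$$u(x)=\pi|x|^2,\qquad M(v)=v,\qquad G(v)=(1+v)e^{-v},\qquad I=2,\qquad \mu^*=3 .$$

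We use the inequality of Brudnyi and Ganzburg [4]. If $R\subset\mathbb R^d$ is a convex body, $E\subset R$ has positive measure, and $P$ is a polynomial of degree at most $n$, then

$$\sup_R|P|\le(4d|R|/|E|)^n\sup_E|P|. \tag{4.1}$$

**THEOREM 4.1:** Let $f(x)=e^{-\pi|x|^2}$ on $\mathbb R^2$, and let Δ be sufficiently small. The infimum of $\mu(\mathcal P,\Delta)-\mu^*$ lies

(i) between $c\Delta^{4/5}$ and $C\Delta^{4/5}$, if taken over partitions into convex cells;

(ii) between $c\Delta^{2/3}$ and $C\Delta^{2/3}$, if taken over partitions into rectangles with sides parallel to the axes.

The upper bounds are attained by Δ plans, in case (ii) on a square grid.

**PROOF:** *Upper bounds.* Suppose that all cells have area $a$. Let $\alpha_j$ be the infimum of $u$ on $R_j$, and suppose that its oscillation there is $w_j\le Ch(1+\alpha_j)$, where $Ch\le1$. Then $u\le1+2\alpha_j$ on $R_j$, so $\tilde f\le e^{(1-u)/2}$. It follows that

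$$\tilde G(v)\le(3+2v)e^{-v}\le3G(v).$$

Since $1-\beta(\eta)\le\eta/2$, Lemma 2.1 gives

$$\mu_\Delta-\mu^*\le C\Big(h^2+\frac{\Delta^2}{a^2}\Big)\sum_j a(1+\alpha_j)^3e^{-\alpha_j}\le C\Big(h^2+\frac{\Delta^2}{a^2}\Big). \tag{4.2}$$

The last step holds because the sum is at most $\int(1+u)^3e^{(1-u)/2}dx<\infty$.

Squares of side $h$ satisfy these conditions with $a=h^2$. Taking $h=\Delta^{1/3}$ gives the upper bound in (ii).

For (i), divide the plane into $n$ equal sectors at the origin, and put $h=n^{-2}$. In each sector let $y$ be the coordinate along the bisector, and take the convex cells $kh\le\pi y^2<(k+1)h$, $k\ge0$. Each has area $(h/\pi)\tan(\pi/n)\ge h^{3/2}$. On the $k$th cell,

$$kh\le u\le(k+1)h\sec^2(\pi/n),$$

so the oscillation condition holds. Take $n=\lceil\Delta^{-1/5}\rceil$ in (4.2).

*Lower bounds.* By (3.3) it suffices to bound $D$ from below. We may assume that $D$ is smaller than a suitable absolute constant.

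Let $N$ be the part of the ring $2\le u\le3$ on which both coordinates are at least $1/2$. It has positive area. Call a cell good if it meets $N$ and $1\le v_j\le4$. At points of $N$ in other cells, $\chi(u(x),v_j)\ge c$. Since $D$ is small, the good cells have total area at least $|N|/2$.

For a good cell, let $\delta_j$ be a median of $|u-v_j|$ on $R_j$. Lemma 3.2 gives

$$S_j+T_j\ge c\,a_j\,[\min(1,\delta_j^2)+\min(1,\eta_j^2)]. \tag{4.3}$$

By (4.1), $|u-v_j|\le\delta$ throughout $R_j$, where $\delta=256\delta_j$. If $\delta>1/100$, the right side of (4.3) is at least $ca_j$, which is more than we need. Suppose then that $\delta\le1/100$. For $x,y\in R_j$, the midpoint also lies in $R_j$, and so

$$\tfrac\pi2|x-y|^2=u(x)+u(y)-2u\!\left(\tfrac{x+y}2\right)\le4\delta,$$

$$|2\pi x\cdot(y-x)|=\big|u(y)-u(x)-\pi|y-x|^2\big|\le10\delta .$$

Taking $x\in N$, we see that $R_j$ has diameter at most $C\sqrt\delta$ and lies in a strip of width $C\delta$. Hence $a_j\le C\delta_j^{3/2}$. As $a_j\eta_j=\Delta$, it follows that $\max(\delta_j,\eta_j)\ge c\Delta^{2/5}$. Summing (4.3) over the good cells proves (i).

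The diameter is also less than $1/4$, so both coordinates exceed $1/4$ on $R_j$. If $R_j$ is a rectangle parallel to the axes, then $u$ changes at rate at least $\pi/2$ along each side. Thus $a_j\le C\delta_j^2$ and $\max(\delta_j,\eta_j)\ge c\Delta^{1/3}$. Summing (4.3) proves (ii). ∎

## 5. EXAMPLE

This example shows that the perturbation in Theorem 3.3 serves a real purpose. Keep the density of Section 4, and take the rings

$$R_j=\{jw\le u<(j+1)w\},\qquad j\ge0.$$

All have area $w$, so a Δ plan is a best schedule. Put $\eta=\Delta/w$, and let $\Delta\to0$ with $r=\eta/w$ fixed. We shall show that

$$\frac{\mu_\Delta-\mu^*}{\Delta}\to\frac1{12}\Big(r+\frac1r\Big)+\begin{cases}\dfrac1{12mn}&\text{if }r=m/n\text{ in lowest terms},\\[2mm] 0&\text{if }r\text{ is irrational.}\end{cases} \tag{5.1}$$

We evaluate the terms of (3.1). Clearly $W\to0$. Since $v_j=(j+\frac12)w+O(w^2)$ and $\int G=2$, Lemma 3.2 gives

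$$\sum S_j\sim\frac{w^2}{12}=\frac{\Delta}{12r},\qquad \sum T_j\sim\frac{\eta^2}{12}=\frac{r\Delta}{12}.$$

For $Q$, note that $\lambda_j=\lambda_0+jw$, and put $y=(v-\lambda_0)/\eta$. The calculation leading to (3.9), with constants now depending on $r$, gives

$$\sum_j\sigma_j(v)=\sum_{0\le j<v/w}\psi(y-j/r)+O(1+v).$$

If $r$ is irrational, equidistribution shows that the sum on the right is $o(1/w)$ for each $v$, uniformly in $y$. Dominated convergence gives $Q=o(\Delta)$.

If $r=m/n$, any $m$ consecutive terms add up to $\psi(my)$. The whole expression is then $v\psi(my)/(mw)+O(1+v)$. Since $\psi^2$ has mean $1/12$ and $\Delta=rw^2$,

$$\frac Q\Delta\to\frac{r}{24m^2}\int_0^\infty v^2e^{-v}dv=\frac1{12mn}.$$

This proves (5.1).

The construction of Theorem 2.2 corresponds to $r=1$. It balances the two losses within each cell exactly, yet its penalty is asymptotic to $\Delta/4$. The rings all become due for another increment at the same levels, and their rounding errors add.

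An irrational $r$ close to 1 removes this effect and brings the limit in (5.1) as close to $1/6$ as we please. If $r$ tends to 1 through irrational values sufficiently slowly as $\Delta\to0$, the resulting Δ plans satisfy

$$\mu_\Delta=\mu^*+\Delta/6+o(\Delta).$$

By Theorem 3.3, no choice of cells and no order of search has a smaller first-order penalty.
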